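# Minimizing Any Coherent Aggregate Loss in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse and fair learning replace the average training loss by an aggregate such as a rank-based loss, a worst-group loss, or a worst case over reweightings of the sample. These objectives couple all $n$ samples, and a cutting-plane method for a linear model with $d$ features spends $\tilde O(nd^2)$ time on data access. We remove a factor of $d$ while using the aggregate only as a black box. For any ambiguity set containing the empirical distribution, and any nonnegative convex individual losses, we compute a $(1+\epsilon)$-approximate minimizer with $\tilde O(d)$ oracle calls and $\tilde O(nd/\epsilon^2+\operatorname{poly}(d/\epsilon))$ further time. The number of calls is optimal up to logarithmic factors, and the scale of the data enters only through logarithms. For permutation-invariant aggregates, the time improves to $\tilde O(nd+\operatorname{poly}(d/\epsilon))$. This gives $(1+\epsilon)$-approximate regression in every symmetric norm in nearly linear time on tall dense data. We also obtain a partial optimality guarantee for nonconvex rank-based losses. The main tool is a cutting-plane method whose query points move so slowly that an average sample is read only polylogarithmically often at fixed accuracy.

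## 1 Introduction

A model with a small average loss may still perform badly on a subgroup or under a shift in distribution. A common remedy is to train against the least favorable weighting of the sample. This leads to the problem

$$
\min_{w\in W}\quad F(w)=\Omega(\ell(w))+g(w),\qquad \Omega(x)=\max_{q\in Q}\langle q,x\rangle,\qquad \ell_i(w)=l_i(a_i^\top w). \tag{1}
$$

Here $a_1,\dots,a_n\in\mathbb R^d$ are the data, $l_i$ is a nonnegative convex loss that incorporates the label of sample $i$, $g$ is a regularizer, and $W$ is a box. The set $Q\subset\mathbb R^n_+$ is compact, and we call $\Omega$ a *coherent aggregate loss*, after [2]. When $Q$ consists of the permutations of a vector $\sigma_1\le\dots\le\sigma_n$, we obtain the rank-based loss $\sum_i\sigma_i\ell_{[i]}$, where $\ell_{[i]}$ is the $i$-th smallest loss.

Xiao, Ge, Jiang and Yan [1] gave a common algorithm for rank-based losses, built from the alternating direction method of multipliers and the pool adjacent violators algorithm (PAVA). They identified two limitations: the individual loss must be monotone, and the cost grows when the sample is large. We ask how general the aggregate and the individual losses can be if the total cost is to stay close to that of reading the data.

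**Related work.** For spectral risks there are stochastic methods [3, 4] and a semismooth Newton method [5]. Mini-batch methods also cover $\chi^2$ ambiguity sets [6]. The global complexity bounds of the first-order methods depend polynomially on quantities such as Lipschitz constants, the radius of the domain, or the inverse strong convexity parameter.

Fast algorithms without this dependence exploit a particular form of the objective. Tall linear programs can be solved to high accuracy in $\tilde O(nd+d^{2.5})$ time [7, 8], and sums of low-dimensional convex losses in $\tilde O(nd+d^6\sqrt n)$ time [9]. Worst-group least squares takes $\tilde O(d^{1/3}\epsilon^{-2/3})$ linear system solves [10]. For a general symmetric norm, Song et al. [11] obtain input-sparsity time with approximation factor $\sqrt d\cdot\operatorname{polylog}(n)\cdot\operatorname{mmc}$, where $\operatorname{mmc}$ is a concentration parameter of the norm. For a general $\Omega$ given by an oracle, the best bound we know is that of cutting-plane methods [12], which use $\tilde O(d)$ calls and $\tilde O(nd^2+d^3)$ time.

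Our method builds on several earlier ideas. It modifies the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [13], and the geometry in Lemma 2 follows their argument. Its potential resembles the hybrid barrier of Vaidya and Atkinson [14]. Regularized centers have been used to limit movement in nested convex body chasing [15]. Maintaining a matrix-vector product along a slow path, by sketches at dyadic time scales, is a technique of [7, 9, 16].

**Our Contributions.** We add a barrier for a small random subset of the data to the potential of a cutting-plane method. The method still needs only $\tilde O(d)$ cuts. The same potential now also bounds the squared movement of all $n$ scores $a_i^\top w$, at every time scale. We can therefore keep every loss approximately up to date at low cost, and monotonicity of $\Omega$ makes approximate losses sufficient. The results are as follows.

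1) For every ambiguity set containing the empirical distribution, we solve (1) to relative error $\epsilon$ with $\tilde O(d)$ oracle calls and $\tilde O(nd/\epsilon^2+\operatorname{poly}(d/\epsilon))$ further time (Theorem 1). The individual losses may be nonsmooth, non-monotone and different for each sample. Every monotone norm is covered after a diagonal rescaling that does not depend on the data.

2) The number of oracle calls is optimal up to logarithmic factors (Proposition 4).

3) For every symmetric aggregate, the polynomial dependence on $1/\epsilon$ leaves the leading term (Theorem 2). On tall dense inputs, this improves the approximation factor of [11] to $1+\epsilon$.

4) For rank-based losses with arbitrary nonnegative weights, we obtain a partial optimality guarantee in nearly linear time (Theorem 3).

## 2 Preliminaries

We count operations on real numbers. The notation $\tilde O$ hides powers of $\log(ndU/(\epsilon\delta))$, where $U$ bounds the input and $\delta$ is an additive tolerance. We write $\mathbb B$ for the Euclidean unit ball, $x_+=\max(x,0)$, and $\operatorname{top}_j(x)$ for the sum of the $j$ largest entries of $x$. A *tangent* of a convex function is the affine minorant given by a subgradient.

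### 2.1 Coherent Aggregate Loss

An *oracle call* takes $x\in\mathbb R^n_+$ and returns $q\in Q$ with $\langle q,x\rangle=\Omega(x)$. We call $\Omega$ *balanced* if

$$
\frac1n\sum_i x_i\le\Omega(x)\le\max_i x_i\qquad\text{for all }x\ge0. \tag{2}
$$

In that case every $q\in Q$ satisfies $\sum_iq_i\le1$.

**Distributionally Robust Risk.** Any set $Q$ of probability vectors whose convex hull contains the uniform vector gives a balanced aggregate. Examples are spectral risks, divergence balls, and the worst group in a partition of the sample. For a spectral risk, an oracle call is one sort.

**Monotone Norms.** Every monotone norm has the form (1) on $\mathbb R^n_+$, with $Q$ convex. Let $p$ maximize $\sum_i\log p_i$ over $Q$, and put $s_i=1/(np_i)$. The optimality condition gives $\langle q,s\rangle\le1$ for all $q\in Q$, so $x\mapsto\Omega(s\odot x)$ is balanced. This is Lozanovskii's factorization [17]. Given $s$, we can thus arrange (2) by replacing $l_i$ with $l_i/s_i$.

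**Symmetric Aggregates.** We call $\Omega$ *symmetric* if it is invariant under permutations. It is then balanced as soon as $\Omega(\mathbf 1)=1$. Rearrangement and summation by parts give the usual dominance principle for $x,y\ge0$:

$$
\operatorname{top}_j(x)\le c\operatorname{top}_j(y)\ \text{ for all }j\quad\Longrightarrow\quad\Omega(x)\le c\,\Omega(y). \tag{3}
$$

### 2.2 Affine Minorants and a Soft Barrier

Two affine tests suffice to bound a univariate loss.

**Lemma 1.** *Let $l:[-1,1]\to[0,U]$ be convex and $U$-Lipschitz, and extend it to $\mathbb R$ with slopes $-U$ and $U$. Given $h\ge0$ and $\eta>0$, bisection finds affine minorants $\lambda^-,\lambda^+$ of $l$ such that*

$$\max\{\lambda^-(z),\lambda^+(z)\}\le h\quad\Longrightarrow\quad l(z)\le h+\eta .$$

*It uses $O(\log(2+(U+h)/\eta))$ evaluations, and $|\lambda^\pm|=O(U+h+\eta)$ on $[-1,1]$.*

For a convex function $\psi$, let $J_\psi(x,x')=\frac12\psi(x)+\frac12\psi(x')-\psi(\frac{x+x'}2)$. Our barrier is

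$$\phi(x)=2x_+-\log(1+|x|).$$

It is continuously differentiable, with $\phi''(x)=(1+|x|)^{-2}$. It satisfies

$$
J_\phi(x,x')\ge\frac1{32}\min\Big\{1,\frac{(x'-x)^2}{(1+|x|)^2}\Big\}. \tag{4}
$$

Indeed, if $|x'-x|\le1+|x|$, then $\phi''\ge\frac14(1+|x|)^{-2}$ between the two points. The other case follows because $J_\phi(x,x')$ increases as $x'$ moves away from $x$.

## 3 Optimization Algorithm

We work under the following assumption.

**Assumption 1.** *The domain is $W=[-1,1]^d$, and $\|a_i\|_1\le1$. The functions $l_i:[-1,1]\to[0,U]$ and $g:W\to[0,U]$ are convex and $U$-Lipschitz, where $U\ge2$. A value and a subgradient of norm at most $U$ can be computed in $\tilde O(1)$ time for $l_i$, and in $\operatorname{poly}(d)$ time for $g$.*

Any box and any data can be scaled to this form by changing $U$. The hinge, logistic, squared, absolute, Huber and quantile losses are all covered. We extend each $l_i$ to $\mathbb R$ as in Lemma 1.

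### 3.1 The Cutting-Plane Framework

The framework takes affine *test functions* $f_1,\dots,f_N$. Each depends on a single score $a_i^\top w$, and each sample has $\tilde O(1)$ of them. Let $L\ge1$, with $L=\tilde O(1)$, satisfy $d\le e^L$ and $1+|f_j|\le e^L$ on $W$.

A *target* is a set $C=\{w:\|w-w^\circ\|_1\le e^{-L}\}\subseteq W$ such that

$$
\frac1N\sum_{j=1}^N\max_{u\in C}f_j(u)_+\le2. \tag{5}
$$

The target is fixed in advance and is unknown to the algorithm. In our applications it is a small set of nearly optimal points.

Draw a multiset $S$ of $\Theta(d^3L)$ indices, independently and uniformly, and put

$$
R(w)=L+\frac1{|S|}\sum_{j\in S}\phi(f_j(w))\ge0,\qquad \Phi(w,E)=d\,R(w)-\log\det E .
$$

For a polytope $P\subseteq W$, define

$$
v(P)=\min\{\Phi(w,E):\ E\succ0,\ w+E\mathbb B\subseteq P\}. \tag{6}
$$

A *shallow cut* at $(w,E)$ is a half-space $\{u:\langle c,u-w\rangle\le\beta\}$ with $c\ne0$ and $\beta\le\frac18\|Ec\|$.

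> **Algorithm 1: Regularized inscribed ellipsoids**
>
> **Input:** test functions $f_1,\dots,f_N$ and a tolerance $\theta\in(0,1]$.
>
> Draw $S$. Set $P_0=W$, $M=100(L+4)$ and $K=\lceil100d(M+2L)\rceil$.
>
> **For** $k=0,1,\dots,K$:
>
> 1. Find $(w^k,E_k)$, feasible in (6) for $P_k$, with $\Phi(w^k,E_k)\le v(P_k)+10^{-3}$.
> 2. Update the stored scores to tolerance $\theta$ (Proposition 2).
> 3. Estimate the losses and make at most one oracle call.
> 4. Either accept $w^k$, or intersect $P_k$ with a shallow cut to obtain $P_{k+1}$.

Steps 3 and 4 are specified in the proofs of Theorems 1 and 2. The analysis of Step 1 rests on one inequality.

**Lemma 2.** *Let $(w,E)$ and $(w',E')$ be feasible in (6). Choose affine coordinates in which the two ellipsoids are $-h+A^{-1}\mathbb B$ and $h+A\mathbb B$, with $A$ diagonal and positive. Then*

$$
\frac{\Phi(w,E)+\Phi(w',E')}2\ \ge\ v(P)+d\,J_R(w,w')+\log\max\Big\{\sqrt{1+\|h\|^2},\ \det\frac{A+A^{-1}}2\Big\}.
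$$

The last term bounds the number of cuts. The middle term bounds the movement, which we measure on all the test functions:

$$
D(w,w')=\frac1N\sum_{j=1}^N\min\Big\{1,\frac{(f_j(w')-f_j(w))^2}{(1+|f_j(w)|)^2}\Big\}.
$$

**Proposition 1.** *Let $C$ be a target and write $v_k=v(P_k)$. With probability at least $0.98$ over $S$, the following hold for every sequence of shallow cuts and every $k$ with $C\subseteq P_k$.*

*(a) $k/100\le v_k\le d(M+2L)$, and Step 1 takes $\tilde O(\operatorname{poly}(d))$ time.*

*(b) $\|E_k^{-1}(u-w^k)\|\le8dM$ for all $u\in C$.*

*(c) For $a\le b\le k$, both $D(w^a,w^b)$ and $D(w^b,w^a)$ are at most $(16(v_b-v_a)+2)/d$.*

The bound in (c) telescopes. Its sum over any partition of the run into intervals is $\tilde O(1)$.

### 3.2 Score Tracking and Sampled Cuts

An ordinary cutting-plane iteration multiplies by the data matrix twice, once for the scores and once for the subgradient. The next two results replace these products.

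For each sample we store its score at some earlier iterate. Let $\bar f_j$ be the value of $f_j$ at the stored score.

**Proposition 2.** *Except on an event of probability $0.01$, the stored scores can be maintained so that*

$$
|f_j(w^k)-\bar f_j|\le\theta\,(1+|\bar f_j|)\qquad\text{for all }j \tag{7}
$$

*at every iteration. As long as the conclusions of Proposition 1 hold, the total time is $\tilde O(nd/\theta^2+d^2)$.*

A subgradient cannot simply be subsampled, because the sampled tangents may have heavy tails on the target. We show that when this happens, a single steep tangent already provides a cut.

**Proposition 3.** *Let $w=w^k$ and suppose that Proposition 1(b) holds. Let $G$ be an affine function, $X$ a random affine function, and $B\ge1$. Suppose that*

$$0\le X(w)\le B,\qquad G(w)+\mathbb EX(w)\ge1+\epsilon,$$

*and that every $u\in C$ satisfies*

$$G(u)+\mathbb E[X(u)_+]\le1,\qquad \mathbb E[X(u)_+]\le B.$$

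*Then $\operatorname{poly}(dMB/(\epsilon\zeta))$ samples of $X$ and operations produce, with probability at least $1-3\zeta$, a shallow cut that contains $C$.*

### 3.3 Convergence Analysis of Algorithm 1

**Theorem 1.** *Let Assumption 1 hold, let $\Omega$ be balanced, and let $\epsilon,\delta\in(0,1/10]$. There is a randomized algorithm that, with probability at least $0.99$, returns $w\in W$ with*

$$
F(w)\le(1+\epsilon)\min_WF+\delta. \tag{8}
$$

*It makes $\tilde O(d)$ oracle calls and uses $\tilde O(nd/\epsilon^2+\operatorname{poly}(d/\epsilon))$ further time.*

If an oracle call takes $\tilde O(n)$ time, the calls are absorbed in this bound. For fixed $\epsilon$ and $n$ at least a fixed power of $d$, the whole running time is then nearly linear in the size of the data matrix. The number of calls cannot be substantially reduced.

**Proposition 4.** *For $n\ge8d$, any algorithm that achieves (8) with $\epsilon=\delta=1/10$ for all balanced aggregates, with probability at least $1/2$, needs at least $(d-1)/\log_2(2d+1)$ oracle calls in the worst case.*

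## 4 A Faster Algorithm for the Symmetric Version of Problem (1)

The factor $\epsilon^{-2}$ in Theorem 1 pays for knowing every loss to accuracy $\epsilon$. A symmetric aggregate depends only on the distribution of the losses. Sampling reveals this distribution except for its upper tail. We introduce a threshold $t$, list the losses above it, and pad the loss vector with copies of $t$ so that sampling errors below it are harmless.

For a nonnegative vector with more than $n$ entries, let $\Omega$ denote the value on its $n$ largest entries. Put $\alpha=\epsilon/d$ and $m=\lfloor\epsilon\alpha n\rfloor$, and define

$$
p(w,t)=\frac1{\alpha n}\sum_i(\ell_i(w)-t)_+-t,\qquad H(w,t)=\Omega(\ell(w),t\mathbf 1_m)+g(w)+p(w,t)_+ .
$$

**Lemma 3.** *Let $\Omega$ be symmetric and balanced. Then $H$ is convex on $W\times[0,U]$, and*

$$F(w)\le\min_{t\in[0,U]}H(w,t)\le(1+\epsilon)F(w).$$

For fixed $t$, Algorithm 1 can minimize $H(\cdot,t)$ with the constant tolerance $\theta=1/10$.

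**Theorem 2.** *Suppose, in the setting of Theorem 1, that $\Omega$ is symmetric. Then (8) can be achieved with probability at least $0.99$, using $\tilde O(d)$ oracle calls and $\tilde O(nd+\operatorname{poly}(d/\epsilon))$ further time.*

In particular, let $\|\cdot\|_{\rm sym}$ be any norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Taking absolute residuals as the losses, Theorem 2 minimizes $\|(a_i^\top w-b_i)_i\|_{\rm sym}$ over a box to within a factor $1+\epsilon$ and an additive $\delta$. The size of the box and $1/\delta$ enter only through logarithms.

## 5 Rank-Based Losses with Arbitrary Weights

Let $\sigma\ge0$ have sum $1$, and consider

$$F_\sigma(w)=\sum_i\sigma_i\ell_{[i]}(w)+g(w).$$

This includes the ranked-range loss [18] and human-aligned risks with fixed nonnegative weights [19], which are nonconvex. Call an index $b<n$ a *descent* if $\sigma_b>\sigma_{b+1}$.

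Every such loss is a pointwise minimum of coherent aggregates, one for each ranking of the samples. These aggregates are not symmetric in general, but the PAVA supplies the rescaling that balances them. Alternating between ranking and Theorem 1, as in the concentration steps of [20], gives the following result.

**Theorem 3.** *Let Assumption 1 hold. In time $\tilde O(nd/\epsilon^3+\operatorname{poly}(d/\epsilon))$ one can find, with probability at least $0.99$, a point $w$ and a permutation $\pi$ sorting its losses increasingly, such that*

$$F_\sigma(w)\le(1+\epsilon)F_\sigma(u)+\delta$$

*for every $u\in W$ with the following property: for each descent $b$, the samples $\pi(1),\dots,\pi(b)$ carry the $b$ smallest losses of $u$.*

A spectral risk has no descents, so the guarantee is global. For the ranked-range loss, the comparison is with all models that discard the same outliers.

## 6 Conclusion

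On tall dense data, a balanced coherent aggregate of convex losses can be minimized to fixed relative accuracy at nearly the cost of reading the data, together with a nearly optimal number of oracle calls. This requires no separability or symmetry of the aggregate, no proximal map, and no monotonicity of the individual losses.

The results have limitations. The additive polynomial has high degree, and we make no claim about practical speed. The regularizer must be convex, and for nonconvex weights the guarantee is partial. The dependence on $1/\epsilon$ is polynomial. We do not know whether it can be made polylogarithmic, in nearly linear time, for an aggregate given only by an oracle.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Bisection on the sign of the subgradient finds $z_0$ with $l(z_0)\le\min l+\eta/4$. If $l(z_0)>h+\eta/2$, take both minorants to be the constant $l(z_0)-\eta/4$. This constant exceeds $h$, so the implication is vacuous.

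Otherwise, bisection on each side of $z_0$ finds $z^-<z_0<z^+$ with $h+\eta/2<l(z^\pm)\le h+\eta$. Let $\lambda^\pm$ be tangents at these points. The function $\lambda^+$ is increasing and exceeds $h$ at $z^+$, and the mirror statement holds for $\lambda^-$. If both are at most $h$ at $z$, then $z\in[z^-,z^+]$, and convexity gives $l(z)\le h+\eta$.

The bounds on cost and size follow from the Lipschitz property and $|z^\pm|\le1+(h+\eta)/U$. ∎

### A.2 Proofs for the algorithm in Section 3

#### A.2.1 Proof of Lemma 2

The coordinates exist because two positive definite quadratic forms can be diagonalized simultaneously. In these coordinates, the geometric mean of the two volumes is $\operatorname{vol}(\mathbb B)$, and the midpoint of the centers is $0$.

Averaging the points $-h+A^{-1}x$ and $h+Ax$ shows that $P$ contains $\frac12(A+A^{-1})\mathbb B$. Next, the support function $s$ of $P$ satisfies

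$$s(c)-\langle h,c\rangle\ge\|Ac\|,\qquad s(c)+\langle h,c\rangle\ge\|A^{-1}c\|.$$

Thus $s(c)\ge0$. Multiplying the inequalities and applying Cauchy–Schwarz gives $s(c)^2\ge\|c\|^2+\langle h,c\rangle^2$. Hence $P$ also contains $(I+hh^\top)^{1/2}\mathbb B$, whose volume is $\sqrt{1+\|h\|^2}\operatorname{vol}(\mathbb B)$.

In the original coordinates, both ellipsoids are centered at $(w+w')/2$. Using the larger one in (6) proves the claim. ∎

#### A.2.2 Proof of Proposition 1

We first specify two events. By (5), $\mathbb E\max_CR\le L+4$. Markov's inequality gives $\max_CR\le M$ with probability at least $0.99$.

Let $D_S$ be the version of $D$ averaged over $S$. Its summands lie in $[0,1]$ and are $e^{O(L)}$-Lipschitz on $W\times W$. Hoeffding's inequality on a net of size $e^{O(dL)}$ shows that $D\le D_S+1/d$ everywhere, with probability at least $0.99$. By (4), this implies

$$
D(w,w')\le32J_R(w,w')+1/d\qquad\text{for all }w,w'\in W. \tag{9}
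$$

Assume that both events hold.

**(a)** The target contains a ball of radius $e^{-L}/\sqrt d\ge e^{-2L}$, so $v_k\le d(M+2L)$. Every feasible $E$ has rows of norm at most $1$. Hence $\det E\le1$ and $v_0\ge0$.

For $j<k$, apply Lemma 2 in $P_j$ to the ellipsoids of iterations $j$ and $j+1$. If some diagonal entry of $A$ lies outside $[1/2,2]$, the determinant term is at least $5/4$. Otherwise, let $c$ be the normal of the cut in the coordinates of the lemma. The new ellipsoid satisfies the cut, so

$$2\langle c,h\rangle+\|Ac\|\le\tfrac18\|A^{-1}c\|.$$

It follows that $2\langle c,h\rangle\le-\|c\|/4$, and so $\|h\|\ge1/8$. In both cases,

$$\tfrac12(v_{j+1}-v_j)+10^{-3}\ge\tfrac12\log\tfrac{65}{64}.$$

This gives $v_{j+1}-v_j\ge1/100$.

Problem (6) is convex, since a facet $\langle c,u\rangle\le b$ becomes the constraint $\langle c,w\rangle+\|Ec\|\le b$. It has $O(d^2)$ bounded variables and $\tilde O(d)$ constraints. At the optimum, $\det E\ge e^{-v_k}$, so all eigenvalues of $E$ are at least $e^{-\tilde O(d)}$. Shrinking $E$ slightly shows that the feasible $10^{-3}$-optimal set contains a ball of radius $e^{-\tilde O(d)}$. The ellipsoid method therefore carries out Step 1 in $\tilde O(\operatorname{poly}(d))$ time.

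**(b)** Put $\tau=1/(2dM)$, $w'=(1-\tau)w^k+\tau u$ and $E'=(1-\tau)E_k$. This pair is feasible for $P_k$, and

$$\Phi(w',E')\le\Phi(w^k,E_k)+\tau dM-d\log(1-\tau)\le\Phi(w^k,E_k)+1.$$

Lemma 2 gives $\|h\|\le e^{0.501}<2$. Here $A=\sqrt{1-\tau}\,I$, so

$$\tau\|E_k^{-1}(u-w^k)\|=2\|Ah\|\le4.$$

**(c)** The ellipsoids of iterations $a$ and $b$ both lie in $P_a$. Lemma 2 gives

$$d\,J_R(w^a,w^b)\le\tfrac12(v_b-v_a)+10^{-3}.$$

Now use (9) and the symmetry of $J_R$. ∎

#### A.2.3 Proof of Proposition 2

Compute all scores at $w^0$, and put $\theta'=\theta/(2\log_2K+2)$. At iteration $k\ge1$, for each $r\ge0$ such that $2^r$ divides $k$, list all $j$ with $|\xi_j|>1$, where

$$\xi_j=\frac{f_j(w^k)-f_j(w^{k-2^r})}{\theta'(1+|\bar f_j|)}.$$

After these tests, recompute the score of every sample that has a listed function.

**Accuracy.** Suppose a score was last recomputed at iteration $a$. The interval $[a,k]$ is a union of at most $2\log_2K+2$ dyadic intervals. Each was tested at its right endpoint with the present stored score, and no function of this sample was listed. Summing the increments proves (7).

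**Listing.** Place the test functions at the leaves of a balanced binary tree. Give leaf $j$ an independent Gaussian vector $\gamma_j\sim\mathcal N(0,I_b/b)$, with $b=O(\log(NK))$. At each node store the $b\times d$ matrix

$$\sum_{j\text{ below the node}}\frac{\gamma_j\nabla f_j^\top}{\theta'(1+|\bar f_j|)}.$$

Building the tree costs $\tilde O(nd)$, and changing one score costs $\tilde O(d)$.

Multiply a node's matrix by $w^k-w^{k-2^r}$ and take the squared norm. By Gaussian concentration, this estimates the sum of $\xi_j^2$ below the node within a factor $2$, except with probability $e^{-\Omega(b)}$. Starting from the root, open a node if its estimate is at least $1/2$, and check the leaves reached exactly.

If the estimates are accurate, the resulting list is exactly correct. Every opened node has $\sum\min(1,\xi_j^2)\ge1/4$ over its leaves. One test, together with the resulting updates, therefore costs

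$$\tilde O\Big(d+d\sum_j\min(1,\xi_j^2)\Big).$$

To handle adaptivity, consider the run in which all lists are computed by brute force. That run is independent of the $\gamma_j$. By a union bound, all estimates along it are accurate with probability at least $0.99$. On this event the actual run coincides with it.

**Total cost.** Put $a=k-2^r$. By (7) at iteration $k-1$, we have $1+|\bar f_j|\ge\frac12(1+|f_j(w^{k-1})|)$. Proposition 1(c) then gives

$$
\sum_j\min(1,\xi_j^2)\le\frac{8N}{\theta'^2}\big(D(w^{k-1},w^k)+D(w^{k-1},w^a)\big)\le\frac{8N}{\theta'^2d}\big(16(v_k-v_a)+4\big).
$$

For fixed $r$, the differences $v_k-v_a$ telescope. By Proposition 1(a), the sum over $k$ is $\tilde O(N/\theta^2)$. There are $O(\log K)$ values of $r$ and $\tilde O(d)$ tests, which proves the time bound. ∎

#### A.2.4 Proof of Proposition 3

Put $m_1=\lceil(4B/\epsilon)\log(1/\zeta)\rceil$ and $\Lambda=2dm_1B/\zeta$. Call a realization of $X$ *steep* if $\|E_k\nabla X\|\ge8\Lambda$.

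First draw $m_1$ samples. If one is steep, return the half-space $\{u:X(u)\le\Lambda\}$ for that sample. This is a shallow cut because $X(w)\ge0$. By Markov's inequality, with probability at least $1-\zeta$ all $m_1$ samples are at most $\Lambda$ at all $2d$ vertices of $C$. The cut then contains $C$.

If no sample is steep, continue to a second stage. When $\Pr(X\text{ is steep})>\epsilon/(4B)$, this stage is reached with probability at most $\zeta$. So assume the opposite inequality.

Let $X'$ equal $X$ when $X$ is not steep, and zero otherwise. Then

$$G(w)+\mathbb EX'(w)\ge1+\tfrac34\epsilon,\qquad G(u)+\mathbb EX'(u)\le1\quad(u\in C).$$

By Proposition 1(b), $|X'|\le B+64\Lambda dM$ on $C\cup\{w\}$. Let $\bar X$ be the average of polynomially many fresh samples of $X'$. By Hoeffding's inequality, with probability at least $1-\zeta$ it is within $\epsilon/8$ of its mean at $w$ and at every vertex of $C$.

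The set $\{u:G(u)+\bar X(u)\le1+\epsilon/2\}$ then contains $C$ and excludes $w$. In particular, it is a shallow cut. ∎

#### A.2.5 Proof of Theorem 1

**Reduction to a fixed level.** It suffices to give a procedure with the stated cost and the following property. Given $V\ge\delta$ with $\min F\le V/(1+\epsilon)$, it returns a point of value at most $(1+c\epsilon)V$ with probability at least $0.9$, where $c$ is an absolute constant.

To see this, abort any run that exceeds its time bound, and check each output with one pass over the data and one oracle call. Repeat $\tilde O(1)$ times at each level, and use binary search over the levels $\delta(1+\epsilon)^j$. With high probability, the search ends at a successful level $V$ such that $V=\delta$ or $\min F>V/(1+\epsilon)^2$. Rescaling $\epsilon$ and $\delta$ by constants gives (8).

Divide the losses and $g$ by $V$, so that the level is $1$. Let $L$ be a sufficiently large multiple of $\log(ndU/(\epsilon\delta))$. Center $C$ at $(1-e^{-L})w^*$, where $w^*$ minimizes $F$. By the Lipschitz bounds, $F\le1$ on $C$ and each $\ell_i$ varies by at most $\epsilon$ on $C$.

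**Test functions.** Let $h$ range over $2,4,8,\dots$, up to the first value that is at least $2U/V$. For each $i$ and $h$, apply Lemma 1 with $\eta=h$ and use the test functions $\lambda^\pm(a_i^\top w)/h$. Their positive parts are at most $\ell_i/2$. By (2), the average loss on $C$ is at most $1$, so (5) holds.

Run Algorithm 1 with $\theta=\epsilon/24$. Let $w=w^k$, and let $\bar\ell_i$ be the loss at the stored score. We claim that

$$
|\ell_i(w)-\bar\ell_i|\le\epsilon(1+\bar\ell_i). \tag{10}
$$

Choose $h$ with $2\bar\ell_i\le h\le4(1+\bar\ell_i)$. Both test functions at this level have $\bar f\le1/2$, and hence $1+|\bar f|\le3(1-\bar f)$. Let $z$ and $\bar z$ be the true and stored scores. By (7), both test functions are at most $1$ at the two points

$$\bar z\pm\frac{z-\bar z}{3\theta}.$$

By Lemma 1, $l_i\le2h$ at these points. Convexity and nonnegativity now give $|l_i(z)-l_i(\bar z)|\le6\theta h$, which proves (10).

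**Accepting or cutting.** Call the oracle at $\bar\ell$ to obtain $q$. If $\langle q,\bar\ell\rangle+g(w)\le1+4\epsilon$, accept. By (10), monotonicity, subadditivity and (2),

$$F(w)\le(1+\epsilon)(1+4\epsilon)+\epsilon\le1+7\epsilon.$$

Suppose that $w$ is not accepted. If $\langle q,\bar\ell\rangle>2$, scale $q$ down until this quantity equals $2$. We still have $\langle q,\bar\ell\rangle+g(w)\ge1+4\epsilon$, and $\langle q,x\rangle\le\Omega(x)$ for all $x\ge0$.

Put $Z=\sum_iq_i(1+\bar\ell_i)\le3$. Let $T_i$ and $G$ be tangents of $\ell_i$ and $g$ at $w$. Draw $i$ with probability $q_i(1+\bar\ell_i)/Z$, and set

$$X=\frac{Z}{1+\bar\ell_i}\,T_i.$$

If $q=0$, set $X=0$. By (10), $0\le X(w)\le4$ and

$$G(w)+\mathbb EX(w)=g(w)+\langle q,\ell(w)\rangle\ge1+4\epsilon-\epsilon Z\ge1+\epsilon.$$

For $u\in C$, we have $G(u)\le g(u)$ and

$$\mathbb E[X(u)_+]\le\langle q,\ell(u)\rangle\le1-g(u).$$

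Proposition 3 therefore applies with $B=4$. Take $\zeta=1/(300(K+1))$.

**Conclusion.** With probability at least $0.9$, Propositions 1 and 2 apply and every cut contains $C$. By Proposition 1(a) there cannot be $K+1$ such cuts, so some point is accepted. Apart from tracking, an iteration uses one oracle call and $\tilde O(n+\operatorname{poly}(d/\epsilon))$ time. There are $\tilde O(d)$ iterations, and tracking costs $\tilde O(nd/\epsilon^2+d^2)$ in total. ∎

#### A.2.6 Proof of Proposition 4

Use the $2d$ losses $\ell_{j,\pm1}(w)=|w_j\mp1|$, together with $n-2d$ zero losses and $g=0$. For a hidden vector $s\in\{-1,1\}^d$, put

$$\Omega_s(x)=\max\Big\{\frac1n\sum_ix_i,\ \max_jx_{j,s_j}\Big\}.$$

This aggregate is balanced, and the optimal value is $2d/n\le1/4$. A point satisfying (8) has $|w_j-s_j|<1$ for every $j$, so it determines $s$.

The oracle can always return the uniform vector or one of $2d$ coordinate vectors. A deterministic algorithm making $r$ calls thus has at most $(2d+1)^r$ outputs. To succeed for half of all $s$, it needs $(2d+1)^r\ge2^{d-1}$. For a randomized algorithm, fix the random bits that do best against a uniformly random $s$. ∎

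### A.3 Proofs for the symmetric case in Section 4

The extension of $\Omega$ to longer vectors is the maximum of $\Omega$ over all selections of $n$ entries. It is therefore convex and symmetric, and it satisfies (3). Given $x\ge0$, a sort and one oracle call produce weights $y\ge0$ with

$$
\textstyle\sum_iy_i\le1,\qquad\langle y,x\rangle=\Omega(x),\qquad\langle y,x'\rangle\le\Omega(x')\quad\text{for all }x'\ge0. \tag{11}
$$

#### A.3.1 Proof of Lemma 3

Convexity and $H\ge F$ follow from convexity and monotonicity of $\Omega$. Write $x=\ell(w)$. By continuity, some $t\in[0,U]$ satisfies $\sum_i(x_i-t)_+=\alpha nt$, so $p(w,t)=0$.

Let $r$ entries of $x$ exceed $t$. Padding does not change $\operatorname{top}_j$ for $j\le r$. For $j>r$, it adds at most $mt\le\epsilon\alpha nt\le\epsilon\operatorname{top}_j(x)$. Now apply (3). ∎

#### A.3.2 Proof of Theorem 2

If $n$ is at most a fixed power of $d/\epsilon$, use Theorem 1. We may thus assume that $n$ exceeds a sufficiently large such power. In particular, $m\ge\epsilon\alpha n/2$.

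**A fixed threshold.** We first minimize $H(\cdot,t)$ for a given $t$. Use the reduction in A.2.5, dividing $t$ by the level as well. It gives a set $C$ on which $H(\cdot,t)\le1$ and each loss varies by at most $\epsilon$.

By (2), $H\ge mt/n$. We may therefore reject the level unless $t\le n/m=O(d/\epsilon^2)$. We also have

$$
\sum_i(\ell_i(u)-t)_+\le\alpha n(1+t)\qquad(u\in C). \tag{12}
$$

Put $\Delta=\epsilon(1+t)$. Apply Lemma 1 with $h=t+\Delta$ and $\eta=\Delta$, and use the test functions

$$\frac{\lambda^\pm(a_i^\top w)-t}{\Delta}.$$

By (12), the left side of (5) is at most $(\alpha(1+t)+\epsilon)/\Delta\le2$. Run Algorithm 1 with $\theta=1/10$. Write $w=w^k$, and let $T_i$ be a tangent of $\ell_i$ at $w$.

**The upper tail.** Let $I$ be the set of samples having a test function with $\bar f>1/2$. By (7), each sample in $I$ has a test function of true value greater than $1/3$. For the other samples, both true values are less than $1$. Hence

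$$\ell_i(w)>t+\Delta/3\quad(i\in I),\qquad\ell_i(w)\le t+2\Delta\quad(i\notin I).$$

If $|I|>3n/d$, take a subset $I'\subseteq I$ of size $\lfloor3n/d\rfloor+1$. The inequality

$$\sum_{i\in I'}(T_i(u)-t)\le\alpha n(1+t)$$

holds on $C$ by (12) and fails at $w$. This gives a cut in $\tilde O(n+d)$ time. If $|I|\le3n/d$, compute all losses and tangents in $I$, in $\tilde O(n)$ time, and proceed as follows.

**The remaining losses.** Group the samples outside $I$ into buckets according to $b=\lfloor\ell_i(w)/\epsilon\rfloor$. There are $J=\operatorname{poly}(d/\epsilon)$ buckets, of unknown sizes $n_b$. Put $\nu=\epsilon m/J$. Then $\nu\ge8$ and $\nu/n\ge1/\operatorname{poly}(d/\epsilon)$.

Uniform sampling estimates every $n_b$ within $\nu/8$. Subtract $3\nu/8$, round down, and truncate at zero. This gives integers $\hat n_b$ with

$$n_b-\nu\le\hat n_b\le n_b,\qquad\hat n_b=0\ \text{ unless }n_b\ge\nu/4 .$$

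Since the losses outside $I$ are bounded by $t+2\Delta$, uniform sampling also gives $\hat p$ with $|\hat p-p(w,t)|\le\epsilon$. By Hoeffding's inequality, $\tilde O(\operatorname{poly}(d/\epsilon))$ samples per iteration make all these estimates correct throughout the run with probability at least $0.99$.

Form $\hat\ell\in\mathbb R^n_+$ from the exact losses in $I$, from $\hat n_b$ copies of $b\epsilon$ for each bucket $b$, and from zeros. At most $\epsilon m$ samples are left uncounted, and each has loss at most $(1+2\epsilon)t+2\epsilon$.

Append one further copy of $t$ to $(\hat\ell,t\mathbf 1_m)$ for each uncounted sample. This increases each $\operatorname{top}_j$ by a factor of at most $1+\epsilon$, because a new copy is needed only after all $m$ old copies have been used. Multiply the enlarged vector by $1+2\epsilon$ and add $2\epsilon$ to each entry. Every entry of $(\ell(w),t\mathbf 1_m)$ is then dominated by a distinct entry of the result. By (3),

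$$
\Omega(\ell(w),t\mathbf 1_m)\le(1+\epsilon)(1+2\epsilon)\,\Omega(\hat\ell,t\mathbf 1_m)+2\epsilon. \tag{13}
$$

**Accepting or cutting.** Obtain weights $y$ as in (11) at $(\hat\ell,t\mathbf 1_m)$. Accept if

$$\Omega(\hat\ell,t\mathbf 1_m)+g(w)+\hat p_+\le1+2\epsilon.$$

By (13), an accepted point has $H(w,t)\le1+O(\epsilon)$.

Otherwise, let $Y_b$ be the total weight on the entries of bucket $b$, and let $Y$ be the total weight on the padding. Put $\chi=\mathbf 1\{\hat p>0\}$, and let $T_g$ be a tangent of $g$ at $w$. Draw $i$ uniformly from all samples. For each bucket with $\hat n_b>0$, draw $i_b$ uniformly from it by rejection sampling, which takes polynomially many trials with high probability. Define

$$G=T_g+\sum_{j\in I}y_jT_j+Yt+\chi\Big(\frac1{\alpha n}\sum_{j\in I}(T_j-t)-t\Big),$$

$$X=\sum_{b:\,\hat n_b>0}Y_bT_{i_b}+\frac\chi\alpha\,\mathbf 1\{i\notin I,\ \ell_i(w)>t\}\,(T_i-t).$$

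At $w$ we have $0\le X(w)\le t+2\Delta+2\Delta/\alpha$, and

$$G(w)+\mathbb EX(w)\ge\Omega(\hat\ell,t\mathbf 1_m)+g(w)+\chi\,p(w,t)\ge1+\epsilon.$$

Now fix $u\in C$. Assign the $\hat n_b$ entries of bucket $b$ to uniformly random distinct samples of that bucket, and assign the zero entries to the samples left over. Apply (11) to the corresponding permutation of $(\ell(u),t\mathbf 1_m)$ and take expectations. Together with $(T_j)_+\le\ell_j$ and $(T_j-t)_+\le(\ell_j-t)_+$, this yields

$$G(u)+\mathbb E[X(u)_+]\le g(u)+\Omega(\ell(u),t\mathbf 1_m)+\chi\,p(u,t)\le1.$$

The same argument and (12) give $\mathbb E[X(u)_+]\le2+t$. Proposition 3 thus supplies a cut, with $B=\operatorname{poly}(d/\epsilon)$.

As in A.2.5, some point is accepted with probability at least $0.9$. Since $\theta$ is constant, the cost is $\tilde O(d)$ calls and $\tilde O(nd+\operatorname{poly}(d/\epsilon))$ time.

**Choosing the threshold.** Let $\psi(t)=\min_wH(w,t)$, in the original units. This function is convex and $(2+1/\alpha)$-Lipschitz on $[0,U]$. For any $t$, the procedure above gives, with high probability, a point whose value $\hat\psi(t)$ satisfies

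$$\psi(t)\le\hat\psi(t)\le(1+c\epsilon)\psi(t)+c\delta,$$

where $c$ is an absolute constant. We may assume that $c\epsilon\le1/3$.

Use ternary search. Let $t_1<t_2$ trisect the current interval. If $\hat\psi(t_1)\le\hat\psi(t_2)$, discard the right third, and otherwise discard the left third.

Suppose a minimizer $t^*$ is discarded, say on the right. Convexity gives $\psi(t_2)\le\frac12(\psi(t_1)+\psi(t^*))$. Combining this with $\psi(t_1)\le\hat\psi(t_2)$ yields

$$\psi(t_1)\le(1+3c\epsilon)\psi(t^*)+3c\delta.$$

If no minimizer is discarded, then after $\tilde O(1)$ steps an evaluated threshold is $\delta$-optimal, by the Lipschitz bound. In both cases, the best point found has $H\le(1+O(\epsilon))\min\psi+O(\delta)$. Lemma 3 and a rescaling of $\epsilon$ and $\delta$ complete the proof. ∎

### A.4 Proof of Theorem 3

**Convex majorants.** Decompose the superlevel sets of $\sigma$ into maximal intervals. This gives $\sigma=\sum_Ic_I\mathbf 1_I$, with at most $n$ intervals $I$ and coefficients $c_I>0$. The right endpoint $b_I$ of each interval is a descent or equals $n$. For a permutation $\pi$, define the coherent aggregate

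$$\Omega_\pi(x)=\sum_Ic_I\operatorname{top}_{|I|}\big(x_{\pi(1)},\dots,x_{\pi(b_I)}\big).$$

The $i$-th smallest entry of a subvector is at least $x_{[i]}$. Hence $\Omega_\pi(x)\ge\sum_i\sigma_ix_{[i]}$. Equality holds if $\pi(1),\dots,\pi(b)$ carry the $b$ smallest entries for every descent $b$.

An oracle call for $\Omega_\pi$ takes $O(n\log n)$ time. Break ties consistently. A scan in the order $\pi$, with an order-statistics tree, finds the smallest selected entry for each $I$. A reverse scan, with a prefix-sum tree, then computes for each coordinate the sum of $c_I$ over the intervals that select it.

**Balancing.** Relabel the samples so that $\pi$ is the identity. Let $n'$ be the last index with positive weight. Later coordinates do not affect $\Omega_\pi$, and we drop them.

Let $\bar\sigma$ be the nonincreasing least-squares fit to $(\sigma_1,\dots,\sigma_{n'})$, computed by the PAVA. On each block it equals the mean of $\sigma$, and every suffix of a block has mean at least the block mean. All entries of $\bar\sigma$ are positive.

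The vector $s_i=1/(n'\bar\sigma_i)$ is nondecreasing and constant on blocks. Therefore

$$\Omega_\pi(s)=\sum_i\sigma_is_i=1.$$

We next show that $\Omega_\pi(x)\ge\langle\bar\sigma,x\rangle$ for $x\ge0$. The argument is an instance of Fujishige's decomposition [21]. We have $\Omega_\pi(x)=\int_0^\infty\rho(\{i:x_i>\tau\})\,d\tau$, where

$$\rho(A)=\sum_Ic_I\min\{|I|,\ |A\cap[1,b_I]|\}.$$

This set function is submodular. Among sets of a given size it is smallest on the suffix of $[1,n']$, where it equals the sum of the weights $\sigma_i$. For a block $B$, let $B^+$ be the set of indices after $B$. Telescoping over the blocks and using submodularity gives

$$\rho(A)\ge\sum_B\big[\rho((A\cap B)\cup B^+)-\rho(B^+)\big]\ge\sum_{i\in A}\bar\sigma_i.$$

For the last inequality, note that the bracket is at least the sum of the last $|A\cap B|$ weights in $B$. Integrating over the level sets proves the claim.

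It follows that $x\mapsto\Omega_\pi(s\odot x)$ is balanced on $\mathbb R^{n'}_+$. The rescaled losses $l_i/s_i$ satisfy Assumption 1 with $nU$ in place of $U$. Thus Theorem 1 applies to $F_\pi=\Omega_\pi\circ\ell+g$.

**Alternation.** Start from any $w\in W$, and let $\pi$ sort its losses. Apply Theorem 1 to $F_\pi$, with its success probability amplified by repetition, to obtain $w'$. If $F_\sigma(w)\le(1+\epsilon)F_\sigma(w')+\delta$, return $(w,\pi)$. Otherwise replace $w$ by $w'$ and repeat.

Each replacement starts from a value above $\delta$ and reduces it by a factor of at least $1+\epsilon$. There are therefore $O(\epsilon^{-1}\log(U/\delta))$ rounds. At termination, $F_\sigma(w')\le F_\pi(w')$ gives

$$F_\sigma(w)\le(1+\epsilon)^2\min_WF_\pi+3\delta.$$

Every $u$ in the statement of the theorem satisfies $F_\pi(u)=F_\sigma(u)$. Rescaling $\epsilon$ and $\delta$ finishes the proof. ∎
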